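# Backward and joint optimization of exercise thresholds: rates of convergence in the numbers of paths and dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation based optimization algorithm for optimal stopping can fit its exercise thresholds all at once, or one date at a time going backwards. The backward version is cheaper. We show that it can also be more accurate, by a power of the sample size. Consider a problem driven by one Brownian motion, with a nondegenerate exercise boundary, $M$ simulated paths, and $K\le M$ dates after a lock-out period. Up to logarithms, the backward rule loses at most $\min\{K^{1/3}M^{-2/3},M^{-1/2}\}$. In an explicit example this rate is attained for $K$ up to about $M^{1/2}$, whereas every joint maximizer loses $(K/M)^{2/3}$ for $K$ up to about $M^{2/5}$. The main tool is a square-root law of large numbers for arbitrary boundaries chosen backwards in time. The upper bound applies to the Bermudan put.

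## 1 Introduction

A common way to price a Bermudan option is to describe the exercise region by a few parameters per date and to tune them on simulated paths. García (2003) proved the consistency of this method. Belomestny (2011) derived its rates of convergence under a margin condition of the type used by Mammen and Tsybakov (1999). For a parametric family and a regular boundary, his bound on the loss is essentially $M^{-2/3}$, where $M$ is the number of paths. The number $K$ of dates is fixed in this analysis, and the estimator maximizes the simulated payoff over all dates jointly.

One of the algorithms that motivated this theory, due to Andersen (2000), does something different. It chooses the threshold for the last decision date first and then moves backwards, solving a one-dimensional problem at each step with the same paths. In general it does not find the joint maximum. Indeed, finding that maximum is NP-hard (Ciocan and Mišić, 2018).

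Less is known about the backward method. Bayer et al. (2020) studied both approaches for randomized rules and general Markov chains. They obtained fast rates for the joint method, while their bound for the backward method has order $M^{-1/2}$ and grows at least linearly in $K$. Some structure is needed to remove the dependence on $K$. Jin et al. (2024) showed that the sample complexity of learning thresholds is free of $K$ for independent rewards, but is linear in $K$, up to logarithms, for general dependent rewards.

This paper asks which of the two algorithms produces the better stopping rule when the dates are many. We consider a Brownian state process and problems whose optimal rule is of threshold type. We prove that the backward algorithm keeps the Monte Carlo rate $M^{-1/2}$, up to logarithms, even when it fits as many thresholds as there are paths. The joint maximizer does not, since its loss can be as large as $M^{-2/5+o(1)}$. Thus solving the empirical problem exactly can make the rule polynomially worse.

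## 2 Main setup

Let $W$ be a standard Brownian motion with $W_0=0$. Fix a lock-out time $T_0>0$ and a maturity $T>T_0$, and put
$$\Delta=(T-T_0)/K,\qquad h=\sqrt\Delta,\qquad t_k=T_0+k\Delta,\qquad X_k=W_{t_k}.$$
Stopping at date $k\in\{1,\dots,K\}$ pays $Z_k=G_k(X_k)$. Write $\mathrm E_{k,x}$ for expectation given $X_k=x$. The value and continuation functions satisfy
$$V_K^*=G_K,\qquad C_k^*(x)=\mathrm E_{k,x}V^*_{k+1}(X_{k+1}),\qquad V_k^*=\max\{G_k,C_k^*\}.$$
Set $V^*=\mathrm EV_1^*(X_1)$ and $f_k=G_k-C_k^*$.

For $\theta\in[-\infty,\infty]^{K-1}$, with the convention $\theta_K=-\infty$, define
$$\tau_k(\theta)=\min\{j\ge k:X_j\ge\theta_j\},\qquad C_k^\theta(x)=\mathrm E_{k,x}Z_{\tau_{k+1}(\theta)},\qquad V(\theta)=\mathrm EZ_{\tau_1(\theta)}.$$
The loss of $\theta$ is $\ell(\theta)=V^*-V(\theta)$.

Draw $M$ independent paths and let $\mathrm P_M$ denote the average over them. The symbols $\mathrm P^{\otimes M}$ and $\mathrm E^{\otimes M}$ refer to this sample. The symbols $\mathrm P$ and $\mathrm E$ refer to a fresh path, with all sample-dependent quantities held fixed.

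The **joint algorithm** returns any measurable maximizer $\bar\theta$ of $\mathrm P_MZ_{\tau_1(\theta)}$. The **backward algorithm** chooses, for $k=K-1,\dots,1$,
$$\hat\theta_k\in\arg\max_{x\in[-\infty,\infty]}\ \mathrm P_M\big[Z_k\mathbf 1\{X_k\ge x\}+Z_{\tau_{k+1}(\hat\theta)}\mathbf 1\{X_k<x\}\big].$$
Ties may be broken by any measurable rule that uses only the sample at dates $k,\dots,K$. Each step requires one sort.

More generally, we call a random vector $\hat\theta$ **backward adapted** if each $\hat\theta_k$ is a measurable function of the sample at dates $k,\dots,K$.

## 3 Main results

**Assumptions.** The following conditions involve a constant $A\ge1$.

**(A1)** For all $k,l,x,y$, we have $|G_k(x)-G_l(y)|\le A(|x-y|+|t_k-t_l|^{1/2})$.

**(A2)** There are $\theta_1^*,\dots,\theta^*_{K-1}\in[-A,A]$ with $\theta^*_{k+1}\le\theta_k^*+A\Delta$, such that $f_k\le0$ on $(-\infty,\theta_k^*)$ and $f_k\ge0$ on $[\theta_k^*,\infty)$.

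**(A3)** For $1\le k<K$,
$$A^{-1}h(x\wedge h)\le f_k(\theta_k^*+x)\le Ah^2\qquad(x\ge0),$$
$$\int_0^x|f_k(\theta_k^*-y)|\,dy\ge A^{-1}hx(x\wedge h)\qquad(0\le x\le1).$$

Condition (A3) plays the role of the margin condition with $\alpha=1$ in Belomestny (2011), with the dependence on the time step made explicit. Section 4 verifies all three conditions for the put.

**Example.** Let $T_0=1$ and $T=2$, so that $h=K^{-1/2}$. Define
$$f_k(x)=\begin{cases}h(x\wedge h),&x\ge0,\\-\min\{h|x|+x^2,\sqrt{2-t_k}\},&x<0,\end{cases}$$
$$G_k(x)=\mathrm E_{k,x}\Big[\tanh X_K+\sum_{j=k}^{K-1}f_j^+(X_j)\Big]-f_k^-(x).\tag{3.1}$$
By backward induction, the expectation in (3.1) is $V_k^*(x)$ and $G_k-C_k^*=f_k$. Hence $\theta_k^*=0$. The derivative of $\mathrm E_{k,x}f_j^+(X_j)$ lies between $0$ and $h\min\{1,(j-k)^{-1/2}\}$, so $V_k^*$ is increasing and $4$-Lipschitz. It follows that (A1)–(A3) hold with an absolute constant $A$. Also $|G_k|\le2$.

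Our main result is the following.

**Theorem 3.1.** *Assume (A1)–(A3). There are constants $\kappa$ and $M_0$, depending only on $A,T_0,T$, with the following property. For $M\ge M_0$ and $2\le K\le M$, with probability at least $1-1/M$, the backward algorithm satisfies*
$$V^*-V(\hat\theta)\le(\log M)^\kappa\min\{K^{1/3}M^{-2/3},\,M^{-1/2}\}.$$

Behind it lies a bound on overfitting that needs no assumption on the optimal rule and no regularity of the fitted boundary.

**Theorem 3.2.** *Assume (A1). There are constants $\kappa$ and $M_0$, depending only on $A,T_0,T$, such that for $M\ge M_0$, $2\le K\le M$ and any backward adapted $\hat\theta$, with probability at least $1-1/M$,*
$$\big|\mathrm P_MZ_{\tau_1(\hat\theta)}-V(\hat\theta)\big|\le(\log M)^\kappa M^{-1/2}.$$
*If $\hat\theta$ comes from the backward algorithm, then on the same event*
$$\sup_{\theta\ge\hat\theta}V(\theta)-V(\hat\theta)\le(\log M)^\kappa M^{-1/2},$$
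*where vectors are ordered coordinatewise.*

**Remark 3.3.** Under (A1)–(A3), the two theorems show that the in-sample price of the backward algorithm is already within $M^{-1/2}$ of $V^*$, up to logarithms.

The next result shows that the rates of Theorem 3.1 are attained, and that the joint algorithm does not share them.

**Proposition 3.4.** *Consider example (3.1). There are absolute constants $\kappa,K_0,M_0$ such that the following hold for $M\ge M_0$.*

*(a) If $K_0\le K\le M^{1/2}(\log M)^{-\kappa}$, then*
$$\mathrm E^{\otimes M}\ell(\hat\theta)\ge(\log M)^{-\kappa}K^{1/3}M^{-2/3}.$$

*(b) If $K_0\le K\le M^{2/5}(\log M)^{-\kappa}$, then every joint maximizer satisfies*
$$(\log M)^{-\kappa}(K/M)^{2/3}\le\mathrm E^{\otimes M}\ell(\bar\theta)\le(\log M)^{\kappa}(K/M)^{2/3}.$$

**Discussion.** We ignore logarithms in this paragraph and the next two. Under (A1)–(A3), the worst loss of the backward algorithm over $K\le M$ has exact order $M^{-1/2}$. That of the joint algorithm is at least $M^{-2/5}$. In the range of part (b), the two losses differ by a factor $K^{1/3}$.

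This factor has a simple heuristic explanation. In the joint objective, the threshold at date $k$ is determined only by paths that have not stopped earlier. Near the boundary these form a fraction of order $K^{-1/2}$ of the paths. The backward algorithm also uses the others, which are equally informative by the Markov property. Cube-root asymptotics (Kim and Pollard, 1990) turns a factor $K^{1/2}$ in sample size into a factor $K^{1/3}$ in loss. The difficulty is to show that reusing the paths $K$ times does not cancel this gain.

Suppose the fitted rule is evaluated on $N\ge K$ new paths. Balancing its loss against $N^{-1/2}$ gives
$$M\asymp\min\{K^{1/2}N^{3/4},N\}$$
for the backward algorithm. The rate in part (b) gives $M\asymp KN^{3/4}$ for the joint algorithm, when $K\le N^{1/2}$. For fixed $K$ both reduce to Belomestny's rule $M\asymp N^{3/4}$. For $K\asymp N^{1/2}$ they become $N$ and $N^{5/4}$.

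The lower bounds concern these two algorithms and are not minimax statements. We do not determine the exact losses outside the ranges in Proposition 3.4, and we have not optimized the logarithmic factors.

## 4 Applications

### 4.1 The Bermudan put

Consider a put with strike $1$ on the Black–Scholes price $Y_t=Y_0\exp((r-\sigma^2/2)t-\sigma W_t)$, where $r,\sigma>0$. Then $G_k=g_k^+$ with
$$g_k(x)=e^{-rt_k}-Y_0e^{-\sigma x-\sigma^2t_k/2}.$$
We check (A1)–(A3) with constants independent of $K$. Condition (A1) holds because the second term of $g_k$ is at most $1$ wherever $g_k>0$.

The critical stock prices are nondecreasing in $k$. They lie between the critical price of the perpetual American put and the strike. This gives (A2).

For (A3), let $w_k=V_k^*-g_k$ and $q_k(x)=\mathrm E_{k,x}w_{k+1}(X_{k+1})$. Put $\gamma_k=e^{-rt_k}-e^{-rt_{k+1}}$, which is of order $h^2$. Then
$$C_k^*-g_k=q_k-\gamma_k,\qquad w_k=(q_k-\gamma_k)^+,\qquad w_K=g_K^-.$$
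So each $w_k$ is nonincreasing, and $q_k(\theta_k^*)=\gamma_k$. Moreover, $w_{k+1}$ vanishes to the right of $\theta_k^*+C\Delta$. Hence $q_k$ is a positive mixture of the Gaussian tails $1-\Phi((x-u)/h)$ with $u\le\theta_k^*+C\Delta$. Each of these has logarithmic derivative at most $-c/h$ on $[\theta_k^*-h,\infty)$. Together with monotonicity, this yields
$$|g_k-C_k^*|(\theta_k^*+y)\ge ch(|y|\wedge h),\qquad y\in\mathbb R.$$

To the right of $\theta_k^*$ we have $f_k=g_k-C_k^*\le\gamma_k$, which proves the first line of (A3). Let $x_k$ be the zero of $g_k$. On $[x_k,\theta_k^*]$ we still have $f_k=g_k-C_k^*$. On $[x_k-h,x_k]$ we have $|f_k(x)|\ge\mathrm E_{k,x}g_{k+1}^+(X_{k+1})\ge ch$. The second line of (A3) follows by integration.

Rounding a stopping time in $[T_0,T]$ up to the next date costs at most $r\Delta$, by Jensen's inequality. Therefore, for $\sqrt M\le K\le M$, both the value of the backward rule and its in-sample price are, with high probability, within $(\log M)^CM^{-1/2}$ of the price of the American put exercisable on $[T_0,T]$.

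## 5 Proof of main results

Put $L=\log M$ and take $M$ large. The constants $c,C>0$ depend only on $A,T_0,T$. We write $u\preceq v$ if $u\le L^Cv$. Terms of order $M^{-5}$ are called negligible and are dropped when other terms dominate them. Note that $h\ge cM^{-1/2}$.

**Time inversion.** Let $U_k=X_k/t_k$. The increment $U_k-U_{k+1}$ is centred Gaussian with variance $1/t_k-1/t_{k+1}\asymp\Delta$, and it is independent of $(U_j)_{j>k}$. Unless stated otherwise, thresholds and functions of the state are now expressed in the coordinate $U$. Conditions (A2) and (A3) keep their form, with a new constant.

Let $S$ be a Gaussian walk, independent of the sample, whose increments have the same law as those of $U$. Given $U_l=y$, the past $(U_j)_{j\le l}$ has the law of $(y+S_j-S_l)_{j\le l}$.

Let $\lambda=C_0\sqrt L$. Call a path *regular* if $|U_k|\le\lambda$ and $|U_k-U_l|\le\lambda|t_k-t_l|^{1/2}$ for all $k,l$. For $S$ we require only the second condition. For large $C_0$, regularity fails with probability at most $M^{-100}$. Set $G_0=G_1$, although stopping at date $0$ is not allowed. On regular paths, $|Z_k-Z_l|\le C\lambda|t_k-t_l|^{1/2}$.

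We use two elementary Gaussian estimates. Suppose that $\xi$ is Gaussian with density $p$ and standard deviation at least $ca$, where $a\ge h$. If $|v|\le a/L$, then
$$\mathrm P(\xi>u)\le2\mathrm P(\xi>u+v)+M^{-100},\qquad p(u)\le\frac La\,\mathrm P(\xi>u+v)+M^{-100}.\tag{5.1}$$
This holds because the standard normal hazard rate is $O(\sqrt L)$ on $(-\infty,C\sqrt L]$. Next, for $D\ge h$ and $t_l+u\le T$,
$$\mathrm P\big(S_j-S_l\le D+C(t_j-t_l)\text{ whenever }0\le t_j-t_l\le u\big)\preceq D/\sqrt u.\tag{5.2}$$
To see this, interpolate $S$ by a Brownian motion, raise the barrier by $C\lambda h$, and use the formula for crossing a straight line. The same bound holds for $X$.

**The basic identity.** Let $\hat\theta$ be backward adapted and write $\hat\tau_k=\tau_k(\hat\theta)$. Put $Q_k\phi(y)=\mathrm E[\phi(U_k)\mid U_{k+1}=y]$. For $0\le k<K$ define the signed measures
$$\nu_k(\phi)=\mathrm P_M[(Z_{\hat\tau_{k+1}}-Z_k)\phi(U_k)],$$
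$$\varepsilon_k(\phi)=\mathrm P_M\big[(Z_{\hat\tau_{k+1}}-Z_{k+1})(\phi(U_k)-Q_k\phi(U_{k+1}))\big]+(\mathrm P_M-\mathrm E)\big[(Z_{k+1}-Z_k)\phi(U_k)\big].\tag{5.3}$$
With $\nu_K=0$, they satisfy
$$\nu_k(\phi)=\nu_{k+1}(\mathbf 1_{(-\infty,\hat\theta_{k+1})}Q_k\phi)+\mathrm E[(Z_{k+1}-Z_k)\phi(U_k)]+\varepsilon_k(\phi).$$

Given $k$, an interval $J$ and a vector $\theta$, set $\phi_k=\mathbf 1_J$. For $l>k$ set $\psi_l=Q_{l-1}\phi_{l-1}$ and $\phi_l=\mathbf 1_{(-\infty,\theta_l)}\psi_l$. Thus
$$\phi_l(y)=\mathrm P(U_k\in J,\ \tau_{k+1}(\theta)>l\mid U_l=y).$$
Define
$$R_{k,e}(J,\theta)=\sum_{l=k}^{e-1}\varepsilon_l(\phi_l),\qquad R_k(J)=R_{k,K}(J,\hat\theta).$$
Summing the recursion gives
$$\nu_k(J)=\mathrm E[(C_k^\theta-G_k)(U_k);\,U_k\in J]+R_{k,K}(J,\theta)+\sum_{l=k+1}^{K-1}\nu_l\big((\mathbf 1_{(-\infty,\hat\theta_l)}-\mathbf 1_{(-\infty,\theta_l)})\psi_l\big).\tag{5.4}$$

The remainders $R$ are bounded in Section 6, on an event $\Omega_0$ of probability at least $1-1/M$. In Sections 5.1 and 5.2 we work on this event. The backward algorithm enters only through the following property:
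$$\hat\theta_k\text{ maximizes }x\mapsto\nu_k((-\infty,x)).\tag{5.5}$$

### 5.1 Proof of Theorem 3.2

Take $k=0$ and $J=\mathbb R$ in (5.4). Proposition 6.5 gives $|R_{0,K}(\mathbb R,\theta)|\preceq M^{-1/2}$ for all $\theta\ge\hat\theta$. For $\theta=\hat\theta$ the last sum in (5.4) vanishes. Since $|(\mathrm P_M-\mathrm E)Z_0|\le LM^{-1/2}$ on $\Omega_0$, the first claim follows.

For $\theta\ge\hat\theta$, the $l$-th term of the sum is $-\nu_l(\psi_l\mathbf 1_{[\hat\theta_l,\theta_l)})$. Because $J=\mathbb R$, the function $\psi_l$ is nonnegative and nonincreasing. So $\psi_l\mathbf 1_{[\hat\theta_l,\theta_l)}$ is a mixture of indicators of intervals starting at $\hat\theta_l$. By (5.5), each such interval has nonpositive $\nu_l$-measure. The sum is therefore nonnegative, and
$$V(\theta)+R_{0,K}(\mathbb R,\theta)\le\nu_0(\mathbb R)+\mathrm EZ_0=V(\hat\theta)+R_0(\mathbb R).$$
This proves the second claim. $\square$

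### 5.2 Proof of Theorem 3.1

Let $J_k=[\hat\theta_k\wedge\theta_k^*,\hat\theta_k\vee\theta_k^*)$, $d_k=|J_k|\wedge1$ and $u_k=C_k^*-C_k^{\hat\theta}\ge0$. By (5.5), $\nu_k(J_k)\ge0$ if $\hat\theta_k\ge\theta_k^*$, and $\nu_k(J_k)\le0$ otherwise. Hence (5.4) gives
$$\mathrm E[(f_k+u_k)(U_k);\,U_k\in J_k]\le|R_k(J_k)|\qquad\text{if }\hat\theta_k\ge\theta_k^*,\tag{5.6}$$
and in either case
$$\mathrm E[|f_k(U_k)|;\,U_k\in J_k]\le|R_k(J_k)|+Cd_k\|u_k\|_\infty.\tag{5.7}$$
The density of $U_k$ is bounded below on $[\theta_k^*-1,\theta_k^*+1]$. Let $\kappa_0$ be the exponent in Corollary 6.6 and put
$$\delta=L^{\kappa_0+1}(Mh)^{-1/3}.$$

**Case 1: $\delta\le h/L^2$.** We prove by backward induction that
$$|J_k|\le\delta,\qquad\int_{J_k}|f_k(y)|\,dy\le h\delta^2.\tag{5.8}$$
Suppose this holds at all dates $j\in(k,K)$. By (5.1), the conditional density of $U_j$ given $U_{j-1}$ is at most $(L/h)\mathrm P(U_j\ge\hat\theta_j\mid U_{j-1})+M^{-100}$ on $J_j$. The probabilities $\mathrm P_{k,x}(\hat\tau_{k+1}=j)$ sum to one, so Lemma 6.1 gives
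$$\|u_k\|_\infty\le2L\delta^2.\tag{5.9}$$
Corollary 6.6 applies with $b=h$. Together with (A3) and (5.7), it shows that $d=d_k$ satisfies
$$chd(d\wedge h)\le\mathrm E[|f_k(U_k)|;\,U_k\in J_k]\le CL\delta^2d+L^{\kappa_0}\Big(\frac d{\sqrt M}+\sqrt{\frac{hd}M}+\frac1M\Big).$$
Call the right side $\Psi(d)$. Since $Mh\delta^3=L^{3\kappa_0+3}$ and $\delta\le h/L^2$, we have $\Psi(\delta)\le Ch\delta^2/L$. The ratio $\Psi(d)/d$ is decreasing, so $d\ge\delta$ would imply $ch\delta\le Ch\delta/L$, which is false. Thus $d<\delta$, and $\Psi(d)\le\Psi(\delta)$ gives the second half of (5.8).

Applying (5.9) with $k=0$, we get $\ell(\hat\theta)\preceq K^{1/3}M^{-2/3}$. This suffices, because $K\le C\sqrt M$ in the present case.

**Case 2: $\delta>h/L^2$.** Now $\Delta\preceq M^{-1/2}$, and it suffices to prove $\ell(\hat\theta)\preceq M^{-1/2}$. Individual thresholds may be far too high. We show instead that a nearly correct threshold occurs in every short period. Put
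$$n=\lceil L^{\kappa_0+1}M^{-1/2}/\Delta\rceil,\qquad b=L\sqrt{n\Delta},$$
so that $M^{-1/2}\le b^2\preceq M^{-1/2}$. We prove two statements by backward induction.

$(H_k)$ If $\hat\theta_k>\theta_k^*+b$, there is a date $j\in(k,k+n]$ with $\hat\theta_j\le\theta_k^*+d_k/2$.

$(D_k)$ There is a date $j\ge k$ with $t_j-t_k\le b^2$ and $\hat\theta_j\le\theta_k^*+2b$.

The date $j=K$ is allowed in both. Assume that they hold at all dates in $(k,K)$.

Suppose $(H_k)$ fails, and write $d=d_k>b$. Then $k+n<K$. A path started at $x\in\theta_k^*+[d/8,d/4]$ stays within $d/16$ of $x$ for $n$ steps with probability at least $1/2$. By (A2), it then lies in $[\theta_j^*+h,\hat\theta_j)$ at each of these dates. Lemma 6.1 and (A3) give $u_k(x)\ge cn\Delta$. By (5.6) and Corollary 6.6,
$$cn\Delta\,d\le2L^{\kappa_0}M^{-1/2}d.$$
This contradicts the choice of $n$.

To prove $(D_k)$, let $\vartheta=\theta_k^*+b$. By (A2), $\theta_j^*\le\vartheta$ whenever $0\le t_j-t_k\le b^2$. If $\hat\theta_j-\vartheta>b$ at such a date, then $(H_j)$ provides a date $j'\in(j,j+n]$ with
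$$\hat\theta_{j'}-\vartheta\le\tfrac12\min\{\hat\theta_j-\vartheta,1\}.$$
Starting from $j=k$, the excess over $\vartheta$ falls to $b$ or less after at most $L$ repetitions. These take time at most $Ln\Delta\le b^2$. This completes the induction.

Now put $\theta'=\hat\theta\vee\theta^*$. By Theorem 3.2, $V(\theta')-V(\hat\theta)\preceq M^{-1/2}$. By Lemma 6.1 and (A3),
$$\ell(\theta')\le C\Delta\,\mathrm E\,\#\{1\le j<\tau_1(\theta'):U_j\ge\theta_j^*\}.$$
Suppose $U_j\ge\theta_j^*$ and $T-t_j>3b^2$. Apply $(D_i)$ at the first date $i$ with $t_i-t_j\ge b^2$. This gives a date $j'$ with $b^2\le t_{j'}-t_j\le3b^2$ and $\theta'_{j'}\le\theta_j^*+3b$. The path exceeds this level at $j'$ with conditional probability at least $c$.

Thus, after any visit to the optimal stopping region, the rule $\theta'$ stops within time $3b^2$ with conditional probability at least $c$. The expected number of visits is therefore at most $Cb^2/\Delta$. Hence $\ell(\theta')\le Cb^2\preceq M^{-1/2}$. $\square$

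### 5.3 Proof of Proposition 3.4

For $K\ge K_0$, $1\le k\le3K/4$ and $|x|\le2h$, we have
$$\begin{aligned}\mathrm P(X_j<-2h\text{ for }1\le j<k\mid X_k=x)&\ge ch,\\ \mathrm P(X_j<-2h\text{ for }j>k,\ X_K\le-1\mid X_k=x)&\ge ch.\end{aligned}\tag{5.10}$$
For both bounds, force one step of order $h$ downwards and then apply the reflection principle. For the first bound this is done for the reversed walk $U$. Note also that $G_k(x)\ge-Cx^-$.

**Part (a).** For large $\kappa$ we are in Case 1 above. Put $\delta_0=(Mh)^{-1/3}$ and $v(\eta)=\sqrt{h\eta/M}$. Fix $1\le k\le K/2$. Let $\eta\le\delta_0$ and let $J\subset[-\eta,\eta]$ be an interval. On $\Omega_0$, equations (5.4), (5.9) and (6.6) give
$$|\nu_k(J)-\varepsilon_k(J)|\preceq\eta(h\eta+\delta_0^2+M^{-1/2})+M^{-1}\preceq v(\eta)\sqrt{\eta/\delta_0}+M^{-1},$$
$$|\varepsilon_k(J)|\preceq v(\eta)+M^{-1}.$$
Here $Mv(\delta_0)\ge M^{1/6}$. Choose $\eta_1=\delta_0L^{-p}$ and then $\eta_2=\delta_0L^{-q}$, with large constants $p<q$. Writing $I=[0,\eta_1)$ and $v=v(\eta_1)$, we obtain
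$$|\nu_k(I)-\varepsilon_k(I)|\le v/L,\qquad|\nu_k(J)|\le v/L\quad\text{for }J\subset[-\eta_2,\eta_2].$$
By (5.5), $\nu_k(I)\le|\nu_k(J_k)|$. Therefore, on $\Omega_0$,
$$|\hat\theta_k|\le\eta_2\quad\Longrightarrow\quad\varepsilon_k(I)\le2v/L.\tag{5.11}$$

Condition on the sample at dates after $k$. The first term of $\varepsilon_k(I)$ in (5.3) is then a sum of independent centred variables bounded by $4/M$. By (5.10), with probability $1-o(1)$, at least $cMh^2$ paths satisfy
$$X_{k+1}\in[-2h,-h],\qquad X_j<-2h\ \text{ for }j>k+1,\qquad X_K\le-1.$$
On $\Omega_0$ these paths have $\hat\tau_{k+1}=K$, by (5.8). They also have $|Z_K-Z_{k+1}|\ge1/2$ and $c\eta_1/h\le Q_k\mathbf 1_I(U_{k+1})\le1/2$. So the conditional variance is at least $cv^2$ with probability $1-o(1)$.

By the Berry–Esseen theorem, the first term exceeds $c_1v$ with probability at least $1/3$, for some absolute $c_1>0$. The second term has variance at most $Ch^2\eta_1/M=Chv^2$. For large $K_0$, its modulus exceeds $c_1v/2$ with probability at most $1/12$. By (5.11),
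$$\mathrm P^{\otimes M}(\Omega_0\cap\{|\hat\theta_k|>\eta_2\})\ge1/5.$$
On $\Omega_0$, Lemma 6.1 and the first bound in (5.10) give $\ell(\hat\theta)\ge ch^2\sum_{k\le K/2}\hat\theta_k^2$. Hence $\mathrm E^{\otimes M}\ell(\hat\theta)\ge c\eta_2^2$, which proves (a).

**Part (b).** We return to the coordinate $X$. We compare the empirical gain available to the maximizer with the gain available to rules of small loss, in the spirit of Chatterjee (2014). Put
$$\delta_1=(K/M)^{1/3},\qquad\tau^*=\tau_1(0),\qquad g_\theta=Z_{\tau_1(\theta)}-Z_{\tau^*}.$$
By assumption, $\delta_1/h\le L^{-5\kappa/6}$ and $\delta_1\le M^{-1/5}$.

*Step 1: rules of small loss gain little.* Call a date $j\le\tau_1(\theta)$ with $j<K$ a mistake if the rules $\theta$ and $0$ take different decisions there. Let $m$ be the expected number of mistakes, and let $1/M\le\eta\le h/L^2$.

By Lemma 6.1, each mistake with $|X_j|>\eta$ costs at least $h\eta$. Among the dates $j\le\tau_1(\theta)$ with $j<K$, the expected number with $X_j\ge0$ is at most $m+1$. By (5.1), the expected number with $|X_j|\le\eta$ is then at most $(3L\eta/h)(m+1)$. It follows that
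$$hm\preceq\eta+\ell(\theta)/\eta.$$

The time between $\tau^*$ and $\tau_1(\theta)$ is covered by the intervals from $j$ to $\tau_{j+1}(0)$, where $j$ runs over the mistakes. By (5.2), such an interval has conditional mean duration $\preceq h+(X_j^-\wedge1)\le h+|f_j(X_j)|/h$. By regularity of paths,
$$\mathrm Eg_\theta^2\preceq hm+\ell(\theta)/h+M^{-5}\preceq\eta+\ell(\theta)/\eta.$$

Apply Bernstein's inequality to the $e^{CKL}$ vectors with coordinates in $M^{-10}\mathbb Z\cap[-M,M]$. With probability $1-O(M^{-7})$, all sample points lie in $[-M,M]$ and each grid cell contains at most one point per date. Rounding $\theta$ to the grid then changes $\mathrm P_Mg_\theta$ by $O(K/M)$, and it changes the moments of $g_\theta$ negligibly. So with probability at least $1-M^{-2}$,
$$\ell(\bar\theta)+\mathrm P_Mg_{\bar\theta}=(\mathrm P_M-\mathrm E)g_{\bar\theta}\preceq\delta_1^{3/2}\big(\eta+\ell(\bar\theta)/\eta\big)^{1/2}+\delta_1^3.\tag{5.12}$$
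Both terms on the left are nonnegative. Taking $\eta=\delta_1$ gives the upper bound in (b).

*Step 2: a large gain is available.* Let $a=\delta_1/L$. For $\mathcal K\subset\{1,\dots,\lfloor K/2\rfloor\}$, let $\theta^{\mathcal K}$ equal $a$ on $\mathcal K$ and $0$ elsewhere. Let $\sigma_1=\tau^*,\sigma_2,\dots$ be the successive visits to $[0,\infty)$, capped at $K$.

By (5.1), each visit occurs before $K$ and falls in $[0,a)$ with conditional probability at most $\pi=2\delta_1/h$. So $\theta^{\mathcal K}$ passes over the first $i$ visits with probability at most $\pi^i$. Each visit passed over costs at most $ha$. Therefore
$$\ell(\theta^{\mathcal K})\le2\pi ha=4\delta_1^2/L.$$

Write $g_{\theta^{\mathcal K}}=\sum_{k\in\mathcal K}\xi_k+\zeta_{\mathcal K}$, where
$$\xi_k=(Z_{\sigma_2}-Z_k)\mathbf 1\{\tau^*=k,\ X_k<a\},\qquad\zeta_{\mathcal K}=(Z_{\tau_1(\theta^{\mathcal K})}-Z_{\sigma_2})\mathbf 1\{\tau_1(\theta^{\mathcal K})>\sigma_2\}.$$
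The conditional mean time between visits is $\preceq h$, so $\mathrm E\zeta_{\mathcal K}^2\preceq\pi^2h$. Bernstein's inequality gives
$$\mathrm E^{\otimes M}\max_{\mathcal K}|(\mathrm P_M-\mathrm E)\zeta_{\mathcal K}|\preceq\delta_1^2\sqrt{\delta_1/h}.$$
For large $\kappa$, the left side is thus at most $\delta_1^2/L$.

By (5.10), $\xi_k\le-\tanh1$ with probability at least $cah^2$. Also $\xi_k=0$ with probability at least $1/2$. Hence $\operatorname{Var}\xi_k\ge ca/K\ge1/M$. Since $\xi_k$ is bounded, comparison of the second and fourth moments yields
$$\mathrm E^{\otimes M}\big((\mathrm P_M-\mathrm E)\xi_k\big)^+\ge c\sqrt{a/(KM)}.$$
Choose $\mathcal K=\{k\le K/2:(\mathrm P_M-\mathrm E)\xi_k>0\}$. As $\bar\theta$ is a maximizer,
$$\mathrm E^{\otimes M}\mathrm P_Mg_{\bar\theta}\ge c\delta_1^2L^{-1/2}-5\delta_1^2/L\ge c'\delta_1^2L^{-1/2}.$$

Combining this with (5.12) and Jensen's inequality gives $\delta_1\preceq\eta+\mathrm E^{\otimes M}\ell(\bar\theta)/\eta$. The choice $\eta=\delta_1L^{-p}$, with a large constant $p$, proves the lower bound. $\square$

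## 6 Auxiliary results

We begin with a standard identity of the kind used by Belomestny (2011).

**Lemma 6.1.** *Assume (A2) and put $J_j(\theta)=[\theta_j\wedge\theta_j^*,\theta_j\vee\theta_j^*)$. For $0\le k<K$,*
$$C_k^*(x)-C_k^\theta(x)=\mathrm E_{k,x}\sum_{j=k+1}^{K-1}|f_j(U_j)|\,\mathbf 1\{j\le\tau_{k+1}(\theta),\ U_j\in J_j(\theta)\}.$$

*Proof.* Iterate the identity
$$V_j^*-G_j\mathbf 1_{[\theta_j,\infty)}-C_j^\theta\mathbf 1_{(-\infty,\theta_j)}=|f_j|\mathbf 1_{J_j(\theta)}+(C_j^*-C_j^\theta)\mathbf 1_{(-\infty,\theta_j)}.\qquad\square$$

From now on we assume (A1), and $\hat\theta$ is any backward adapted vector. Let $\Gamma=M^{-10}\mathbb Z\cap[-M,M]$. With probability $1-O(M^{-7})$, the following hold:

- all sample paths are regular;
- each closed cell of $\Gamma$ contains at most one sample point per date;
- $|(\mathrm P_M-\mathrm E)Z_0|\le LM^{-1/2}$.

We define $\Omega_0$ as the event on which these properties and the conclusions of Lemmas 6.2 and 6.3 hold.

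The size of the noise is governed by the mean waiting time
$$\rho_k^\theta(z)=\mathrm E[t_\sigma-t_k],\qquad\sigma=\min\{j>k:z+S_j-S_k\ge\theta_j\},\qquad\rho_K^\theta=0.$$
It is nonincreasing in $z$, nondecreasing in $\theta$, and at most $T$. We write $\hat\rho=\rho^{\hat\theta}$.

**Lemma 6.2.** *With probability at least $1-M^{-2}$, for all $e<K$, all $\theta$, and all intervals $I=[y,y+r]$ with $r\ge h$,*
$$\mathrm P_M\mathbf 1_I(U_e)\preceq r,\qquad\mathrm P_M[(t_{\tau_{e+1}(\theta)}-t_e)\mathbf 1_I(U_e)]\preceq r\rho_e^\theta(y)+1/M.$$

*Proof.* At the cost of two sample points, we may shrink $I$ to an interval in $[-\lambda,\lambda]$ with endpoints in $\Gamma$. The first bound is then Bernstein's inequality.

For the second we replace the boundary by its minima over time windows. This discretization is familiar from the inverse first-passage problem (see Ekström and Janson, 2016). Here the windows grow geometrically.

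Split $\{e+1,\dots,K-1\}$ into consecutive groups, where a group starting at $e+g$ ends at $e+\lfloor(1+L^{-4})g\rfloor$, or at $K-1$ if that comes first. There are at most $CL^5$ groups. Within such a group a regular path moves by at most $\omega_g=\lambda L^{-2}\sqrt{g\Delta}$. Round the minimum of $\theta$ over the group up to a point $m\in\Gamma\cup\{\infty\}$. Let $\theta^c$ equal $m+\omega_g$ at the first date of the group and $\infty$ at its other dates. There are at most $e^{CL^6}$ vectors $\theta^c$.

If $\theta^c$ stops a regular path in some group, then $\theta$ stops it by the end of that group. So the waiting time under $\theta$ is at most twice that under $\theta^c$.

Conversely, put $w_j=3\lambda L^{-2}\sqrt{t_j-t_e}$. Let $|z|\le\lambda$ and let $S$ be regular. If $z+S_j-S_e-w_j\ge\theta_j$ for some $j$ in a group, then the unshifted walk is at or above $\theta^c$ at the first date of that group. The squared Cameron–Martin norm of $w$ is at most
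$$C\sum_j(w_{j+1}-w_j)^2/\Delta\le C\lambda^2L^{-3}\le CL^{-2}.$$
Hence the likelihood ratio of the shifted walk is at most $2$, apart from a negligible contribution. We conclude that $\rho_e^{\theta^c}(z)\le2\rho_e^\theta(z)+M^{-50}$.

The law of $(U_j)_{j\ge e}$ is obtained from that of $(z+S_j-S_e)_{j\ge e}$ by integrating over $z$ with the bounded weight $p_K(z+S_K-S_e)$, where $p_K$ is the density of $U_K$. Therefore $F=(t_{\tau_{e+1}(\theta^c)}-t_e)\mathbf 1_I(U_e)$ satisfies $\mathrm EF\le Cr\rho_e^\theta(y)+M^{-5}$. Bernstein's inequality and a union bound give $\mathrm P_MF\le2\mathrm EF+CL^6/M$ for all these functions. $\square$

For $s<e$ and an interval $I$, put $F_l(y)=\mathrm P(U_s\in I\mid U_l=y)$ and
$$B_{s,e}(I)=\sum_{l=s}^{e-1}\varepsilon_l(F_l).$$
The next lemma is the only place where backward adaptedness is used.

**Lemma 6.3.** *With probability at least $1-2M^{-2}$, the following holds for all $0\le s<e\le K$ and all intervals $I\subset[y,\infty)$. With $a=\sqrt{t_e-t_s}$,*
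$$|B_{s,e}(I)|\preceq M^{-1/2}\big(a+\hat\rho_e(y-2\lambda a)\big).\tag{6.1}$$
*If moreover $|I|\le h$, then*
$$|\varepsilon_s(I)|\preceq\sqrt{|I|\big(h+\hat\rho_{s+1}(y-2\lambda h)\big)/M}+1/M.\tag{6.2}$$

*Proof.* Shrinking $I$ to an interval with endpoints in $\Gamma$ changes the term $l=s$ by $\preceq1/M$ and the other terms negligibly. Since $1/M\le CaM^{-1/2}$, it suffices to treat such intervals.

Abbreviate $F_l=F_l(U_l)$. Summation by parts gives
$$\sum_{l=s}^{e-1}(Z_{l+1}-Z_l)F_l=(Z_e-Z_s)F_s-\sum_{l=s}^{e-1}(Z_e-Z_{l+1})(F_l-F_{l+1}),$$
and the last sum has mean zero. Hence
$$B_{s,e}(I)=\sum_{l=s}^{e-1}\mathrm P_M[(Z_{\hat\tau_{l+1}}-Z_e)(F_l-F_{l+1})]+(\mathrm P_M-\mathrm E)[(Z_e-Z_s)\mathbf 1_I(U_s)].$$
After truncating $Z_e-Z_s$ at $C\lambda a$, Bernstein's inequality shows that the last term is $\preceq a\sqrt{(|I|\wedge1)/M}+1/M$.

Reveal the sample points one at a time, in decreasing order of dates. The coefficients $Z_{\hat\tau_{l+1}}-Z_e$ are known before any point of date $l$ is revealed. So the first sum is a martingale. We truncate its coefficients at $C\lambda$, which changes nothing on regular paths. Its increments are then bounded by $C\lambda/M$.

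On regular paths, $(Z_{\hat\tau_{l+1}}-Z_e)^2\preceq a^2+t_{\hat\tau_e}-t_e$. For $l>s$ the function $F_l$ has Lipschitz constant $C/\sqrt{t_l-t_s}$. Thus, for all $l\ge s$,
$$\operatorname{Var}(F_l\mid U_{l+1})\le\min\{C/(1+l-s),\ F_{l+1}(1-F_{l+1})\}.$$
This is at most $M^{-100}$ unless $U_{l+1}$ is within $\lambda a$ of an endpoint of $I$. In that case $U_e$ is within $2\lambda a$ of the endpoint. Summing over $l$ and using Lemma 6.2, we find that the predictable quadratic variation is
$$\preceq M^{-1}\big(a^3+a\hat\rho_e(y-2\lambda a)+M^{-1}\big).$$

Freedman's (1975) inequality states that a martingale $\mathcal M$ started at zero, with increments bounded by $B$, satisfies
$$\mathrm P(|\mathcal M|\ge x,\ \langle\mathcal M\rangle\le w)\le2\exp\big(-x^2/(2w+2Bx)\big).$$
Apply it for dyadic $w\in[M^{-2},1]$ and take a union bound over $w,s,e,I$. Since $\sqrt{a\rho}\le a+\rho$, we obtain (6.1).

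If $e=s+1$, the conditional variance is at most $F_{s+1}\le C|I|/h$. The bound on the quadratic variation gains this factor, which gives (6.2). $\square$

The functions $\phi_l$ in $R_{k,e}$ involve thresholds that are chosen after the noise $\varepsilon_l$ has been seen. So $R_{k,e}$ is not itself a martingale. We will write it as an average of sums of the terms $B_{s,e}$. The next lemma counts these terms.

Fix $k$ and $\theta$, normalize $S_k=0$, and put
$$\beta_k=\infty,\qquad\beta_j=\min_{k<i\le j}(\theta_i-S_i).$$
The walk $z+S$ has stopped by date $j$ exactly when $z\ge\beta_j$. For a fixed integer $n\ge1$, call the dates $s=k+n,k+3n,k+5n,\dots$ before $K$ *nodes*. A node is *active* if $\beta_s<\beta_{s-n}$.

**Lemma 6.4.** *Let $a=\sqrt{n\Delta}$. Outside an event for $S$ of probability at most $M^{-50}$, for every bounded interval $I$, the number of active nodes with $\beta_s\in I$ is $\preceq1+|I|/a$.*

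*Proof.* Ignore the first node. Call a node *strong* if $\beta_s<\beta_{s-2n}-a/L$. Condition on $S$ up to date $s-2n$ and on its increments after date $s-n$. Then
$$\min_{s-n<i\le s}(\theta_i-S_i)=u-\xi,$$
where $u$ is known and $\xi=S_{s-n}-S_{s-2n}$. An active node has $u-\xi<\beta_{s-2n}$, and a node with $u-\xi<\beta_{s-2n}-a/L$ is strong. These two events coincide if $u$ or $\beta_{s-2n}$ is infinite. By (5.1), conditionally on $S$ up to date $s-2n$,
$$\mathrm P(\text{active})\le2\mathrm P(\text{strong})+M^{-100}.$$

Since $2(e^{1/5}-1)<1-e^{-4/5}$, the variable $\exp(\frac15\mathbf 1_{\text{active}}-\mathbf 1_{\text{strong}})$ has conditional mean at most $1+M^{-100}$. By Markov's inequality and a union bound, outside the exceptional event every run of consecutive nodes satisfies
$$\#\text{active}\le5\,\#\text{strong}+CL.$$
The nodes with $\beta_s\in I$ form such a run, and at most $1+L|I|/a$ of them are strong. $\square$

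**Proposition 6.5.** *On $\Omega_0$, the following holds for all $k<e$, all $\theta\ge\hat\theta$ and all bounded intervals $J$ with left endpoint $x$. With $r=\sqrt{t_e-t_k}$,*
$$|R_{k,e}(J,\theta)|\preceq M^{-1/2}(|J|+r+\bar\rho),\qquad\bar\rho=\max_{k\le l\le e}\rho_l^\theta(x-3\lambda r).$$
*Moreover, $|R_{k,e}(J,\theta)|\preceq M^{-1/2}$ for every interval $J$, bounded or not.*

*Proof.* The sample paths are regular, so intersecting $J$ with $[-C\lambda,C\lambda]$ has a negligible effect. The second claim therefore follows from the first. As $R_{k,e}$ is a signed measure in $J$, we may take $J=[x,x')$. Fix the sample and $\theta$. All expectations below are over $S$.

The binary expansion of $l-k$ partitions $(k,l]$ into the intervals $(s-n,s]$ for which $n$ is a power of two, $s$ is a node for $n$, and $s\le l<s+n$. Moreover,
$$\mathrm P\big(U_k\in J,\ \tau_{k+1}(\theta)\in(s-n,s]\mid U_s=y\big)=\mathrm P(y\in I_s),\qquad I_s=S_s+\big(J\cap[\beta_s,\beta_{s-n})\big).$$
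By the Markov property and linearity, with $s'=(s+n)\wedge e$,
$$R_{k,e}(J,\theta)=B_{k,e}(J)-\sum_{n=1,2,4,\dots}\ \sum_{\text{nodes }s<e}\mathrm E\,B_{s,s'}(I_s).$$
The first term is covered by (6.1), because $\hat\rho\le\rho^\theta$. Only $O(L)$ values of $n$ occur, so fix one and put $a=\sqrt{n\Delta}\le r$. Irregular walks and the exceptional event of Lemma 6.4 contribute negligibly in what follows.

Let $\mathcal A$ be the set of nodes $s<e$ with $I_s\ne\emptyset$. By (6.1), it suffices to prove
$$a\,\mathrm E\#\mathcal A\preceq a+|J|,\qquad\mathrm E\sum_{s\in\mathcal A}\rho^\theta_{s'}\big((x\vee\beta_s)+S_s-2\lambda a\big)\preceq\bar\rho+M^{-5}.\tag{6.3}$$
Every $s\in\mathcal A$ is active and has $\beta_s<x'$ and $\beta_{s-n}>x$. So each element of $\mathcal A$ except the last has $s+n<e$, $\beta_{s+n}>x$ and $\beta_s\in J$. Lemma 6.4 now gives the first bound in (6.3).

In the second bound, the last element of $\mathcal A$ contributes at most $\bar\rho$. Each other element satisfies the event
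$$E_s=\{s\text{ is active},\ \beta_{s+n}>x\},$$
which is determined by $S$ up to date $s+n$. On $E_s$ put $z_s=\beta_{s+n}-3\lambda a$. For regular $S$ we have $z_s+S_{s+n}\le\beta_s+S_s-2\lambda a$. So the corresponding summand is at most
$$\rho^\theta_{s+n}(z_s+S_{s+n})=\Delta\,\mathrm E\big[\#\{j\ge s+n:\beta_j>z_s\}\mid S_i,\ k\le i\le s+n\big].$$
The expected total of these summands is therefore at most
$$\Delta\,\mathrm E\sum_{j\ge k}\#\{s:\ E_s\text{ holds},\ s+n\le j,\ \beta_{s+n}<\beta_j+3\lambda a\}.$$

Fix $j$. The set being counted is empty unless $\beta_j>x-3\lambda a$. Since $\beta$ is nonincreasing, all its elements except the first are active nodes with $\beta_s\in[\beta_j,\beta_j+3\lambda a]$. By Lemma 6.4 it has $\preceq1$ elements. Hence the total is
$$\preceq\Delta\,\mathrm E\,\#\{j\ge k:\beta_j>x-3\lambda a\}=\rho_k^\theta(x-3\lambda a)\le\bar\rho.\qquad\square$$

Finally, we localize this bound near the optimal boundary.

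**Corollary 6.6.** *Assume (A1) and (A2). There is a constant $\kappa_0\ge1$, depending only on $A,T_0,T$, such that the following holds on $\Omega_0$. Let $1\le k<K$ and $b\ge h$. Suppose that for each $j\in(k,K)$ there is a date $j'\ge j$ with $t_{j'}-t_j\le b^2$ and $\hat\theta_{j'}\le\theta_j^*+2b$. Let $J\subset[\theta_k^*-d,\theta_k^*+d]$ be an interval, where $d\le\infty$, and put $\bar d=d\wedge1$. Then*
$$|R_k(J)|\le L^{\kappa_0}M^{-1/2}(\bar d+b).\tag{6.4}$$
*If $b=h$, then*
$$|R_k(J)|\le L^{\kappa_0}\big(\bar dM^{-1/2}+\sqrt{h\bar d/M}+1/M\big).\tag{6.5}$$
*If $b=h$ and $d\le h$, then*
$$|\varepsilon_k(J)|\preceq\sqrt{hd/M}+1/M,\qquad|R_k(J)-\varepsilon_k(J)|\preceq dM^{-1/2}+1/M.\tag{6.6}$$

*Proof.* Start the walk $S$ from $y$ at a date $l\ge k$, and let $\sigma>l$ be the date at which $\hat\theta$ stops it. Put $D=(\theta_k^*-y)^++(t_l-t_k)+b$. We claim that
$$\mathrm P(t_\sigma-t_l>u)\preceq D/\sqrt u,\qquad\hat\rho_l(y)\preceq D.\tag{6.7}$$
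The first bound is trivial for $u\le4b^2$. Suppose that $t_\sigma-t_l>u>4b^2$ and that $S$ is regular. Each $j>l$ with $t_j-t_l\le u/2$ then has $j'<\sigma$. Therefore
$$y+S_j-S_l\le\theta_j^*+2b+\lambda b\le\theta_k^*+C(t_j-t_k)+2\lambda b.$$
Now (5.2) gives the first bound in (6.7), and integration over $u$ gives the second.

Next we show that
$$|R_k(J)|\preceq M^{-1/2}(d+b)\quad\text{whenever }J\subset[\theta_k^*-d,\infty)\text{ and }|J|\le2d.\tag{6.8}$$
Put $e_i=(k+2^i-1)\wedge K$ and $r_i=2^{i/2}h$. Define $\beta$ from $\hat\theta$, and let $I_i=S_{e_i}+(J\cap(-\infty,\beta_{e_i}))$. Since $\phi_{e_i}(y)=\mathrm P(y\in I_i)$,
$$R_k(J)=\sum_{i\ge0:\ e_i<K}\mathrm E\,R_{e_i,e_{i+1}}(I_i,\hat\theta).$$
By (6.7), $\mathrm P(I_i\ne\emptyset)\preceq\min\{1,(d+b)/r_i\}$. For regular $S$, the interval $I_i$ lies to the right of $\theta_k^*-d-\lambda r_i$. Proposition 6.5 and (6.7) then give
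$$|R_{e_i,e_{i+1}}(I_i,\hat\theta)|\preceq M^{-1/2}(d+b+r_i).$$
So each of the $O(L)$ terms is $\preceq M^{-1/2}(d+b)$, which proves (6.8). This gives (6.4) for $d\le1$. For $d>1$, use the last claim of Proposition 6.5.

Now let $b=h$ and $d\le h$. The first bound in (6.6) follows from (6.2) and (6.7). The second is trivial if $k+1=K$. Otherwise
$$R_k(J)-\varepsilon_k(J)=\int_0^{Cd/h}R_{k+1}(\{\phi_{k+1}>u\})\,du.$$
The level sets are intervals, because $Q_k\mathbf 1_J$ is unimodal. For $u>M^{-100}$ they lie within $2\lambda h$ of $\theta_k^*$, and $\theta_k^*\ge\theta_{k+1}^*-C\Delta$. So (6.8), applied at date $k+1$, shows that the integrand is $\preceq hM^{-1/2}$. The remaining levels contribute negligibly. This proves (6.6).

Inequality (6.5) follows from (6.6) when $d\le h$ and from (6.4) otherwise, after increasing $\kappa_0$. $\square$
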